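\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sh}{Sh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{The Entropy-Robust Markowitz Frontier\\ in Bayesian Markets with Bounded Feedback}
\author{Claude}
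\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor learns expected returns from prices and signals, aims at a wealth target, and faces an adversary who changes the law of the observations at a relative-entropy cost. Au solved this game for one asset in a complete market. We determine its value, up to an explicit error, in incomplete markets with any number of assets, a general hidden drift, and a fixed cone of allowed exposures. We assume Brownian price noise, a finite minimal entropy $\kappa$ of a pricing measure, and a bound on the $L^2$ gain with which past prices feed back into the drift. At ambiguity level $\eps$ and shortfall $g$, the value times $\eps$ exceeds $(\eps g^2-\kappa)^+$ by at most a constant. This constant depends only on the gain, and it is below $1.71$ without feedback. As $\kappa\to\infty$, we reduce the error to $o(1)$ through Merton's problem with relative risk aversion $1+2\eps g^2$. Without feedback, it is asymptotically optimal to put the shortfall into a Merton fund and sell when the fund doubles. For an entropy ball of fixed radius $\eta$ and large $\kappa$, the best worst-case Sharpe ratio $S$ satisfies $\eta(1+S^2)=\kappa-\log(\kappa/\eta)+O(1)$. The least favorable model removes the risk premium with probability about $\eta/\kappa$ and otherwise leaves the reference model almost unchanged.
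\end{abstract}

\section{Introduction}

Dynamic mean--variance theory promises very large Sharpe ratios. With a known market price of risk $m$, the efficient frontier at horizon $T$ has squared slope $e^{m^2T}-1$~\cite{zhouli}. An investor who has to learn the drift, and who doubts the model used for learning, will want to know how much of this promise can be guaranteed and which strategy guarantees it.

Au~\cite{au} formulates the problem as a game in the style of Hansen and Sargent~\cite{hs}. The investor minimizes the squared distance of terminal wealth from a target. The adversary may choose any law for the observed path and pays $1/\eps$ per unit of relative entropy. For one asset with a constant unknown drift, the market is complete, and Au obtains the optimal payoff from a single budget equation. That paper leaves portfolio constraints and unspanned risk open, since one budget then no longer describes what trading can attain.

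Our starting point is a bound in~\cite{au}. By switching to the pricing measure, whose entropy is $\kappa$, the adversary forces the cost $g^2-\kappa/\eps$ on an investor at distance $g$ from the target. Au shows that this bound becomes exact in a fixed Gaussian market as the distance tends to infinity. We show that it is nearly exact at \emph{every} distance, uniformly over a class of incomplete and constrained markets. Up to a bounded error, the prior, the filter, the signals, the constraints, the dimension and the horizon enter the value only through $\kappa$.

\subsection*{Main results}

Whitened returns follow $dY=\beta(\theta,Y)\,dt+dW$, where $\theta$ is an arbitrary hidden variable independent of $W$. The investor may see signals about $\theta$ and must keep exposures in a fixed closed convex cone. We assume that the minimal entropy $\kappa$ of a pricing measure is finite. We also assume that perturbing the returns moves the drift by at most $\Lambda-1$ times as much in $L^2$. Every drift process that is independent of the price noise has $\Lambda=1$.

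Write $s=\eps g^2$ and let $V^\eps$ be the value of the game. Theorem~\ref{thm:uniform} gives
\begin{equation}\label{eq:intro1}
 (s-\kappa)^+\le\eps V^\eps\le(s-\kappa)^++c_\Lambda,
 \qquad c_\Lambda=\log(1+e^{3\Lambda^2/2}).
\end{equation}
Here $c_1<1.71$, and the order $\Lambda^2$ cannot be improved. The upper bound comes from buying a power-utility fund and selling it at a fixed profit.

For large $\kappa$ we identify the bounded term as well. Uniformly in $s\ge\kappa/2$,
\begin{equation}\label{eq:intro2}
 \eps V^\eps=\log\Bigl(1+e^{s}\inf_F\E_\PP[F_T^{-2s}]\Bigr)+O_\Lambda(\kappa^{-1/4}),
\end{equation}
where $F$ ranges over positive wealth processes with $F_0=1$ (Theorem~\ref{thm:sharp}). For smaller $s$, the left side is exponentially small. The robust game thus reduces to a non-robust Merton problem with relative risk aversion $1+2\eps g^2$, the same expression that damps the position in~\cite{au}. When $\Lambda=1$, an asymptotically optimal rule is to invest the amount $g$ in a Merton fund and stop when it doubles (Theorem~\ref{thm:double}).

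These results determine the robust frontier. Let $S(\eta)$ be the best Sharpe ratio that can be guaranteed over the entropy ball of radius $\eta\in(0,\kappa)$. Then
\begin{equation}\label{eq:intro3}
 \frac{\kappa}{\eta+c_\Lambda}\le1+S(\eta)^2\le\frac\kappa\eta .
\end{equation}
For fixed $\eta$ and $\kappa\to\infty$, we find $S(\eta)^2$ up to $o(1)$ and describe every least favorable measure (Theorems~\ref{thm:frontier} and~\ref{thm:worst}). With a known nonzero drift, the squared slope falls from $e^{m^2T}-1$ to about $m^2T/(2\eta)$ at long horizons. With a nondegenerate Gaussian prior on $d$ unconstrained assets, it is about $d\log T/(2\eta)$.

The results are informative when $\kappa$ is large compared with $\Lambda^2$, as it can be with many assets, strong signals or long horizons. They add nothing to the one-year example of~\cite{au}, where $\kappa\approx0.16$.

\subsection*{Related work}

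Glasserman and Xu~\cite{gx} and Baviera and Bianchi~\cite{bb} study one-period mean--variance choice under relative entropy. Ismail and Pham~\cite{ip} and Pham, Wei, and Zhou~\cite{pwz} treat dynamic problems with ambiguity about parameters. De~Franco, Nicolle, and Pham~\cite{dnp} solve the Bayesian Markowitz problem, and B\"auerle and MacKay~\cite{bm} add smooth ambiguity about the drift. Our adversary is that of~\cite{au}.

An ambiguity-averse investor stops trading once a pricing measure is plausible~\cite{dw}. Aboussalah~\cite{ab} locates this threshold at the minimal entropy in finite one-period markets. For log utility he identifies an entropy ball with higher relative risk aversion, and in the Black--Scholes model he obtains the robust growth $(\sqrt\kappa-\sqrt\eta)^2$. Our main tool, Theorem~\ref{thm:triangle}, shows that this expression is a lower bound for the growth available in the ball in every market with $\Lambda=1$. Other equivalences between robustness and risk aversion appear in~\cite{ahs,maenhout}. They concern concave increasing utilities, whereas \eqref{eq:intro2} concerns a quadratic loss with a fixed multiplier.

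The minimal entropy measure is dual to exponential utility~\cite{frittelli}. Grandits and Rheinl\"ander~\cite{gr} and Nutz~\cite{nutz} obtain it as a limit of power-type problems in a fixed market. We need a rate that is uniform over markets. In a complete market without feedback, the log-likelihood is a convex function of the noise, and our moment bound~\eqref{eq:laplace} is then a path-space form of a consequence of Chen's Gaussian convexity theorem~\cite{chen}, which suggested it. Our proof uses the drift-shifting method of Bou\'e and Dupuis~\cite{bd} and Lehec~\cite{lehec}. Polyanskiy and Wu~\cite{pw} prove a related continuity of entropy under couplings. The duality for Sharpe ratios is that of Hansen and Jagannathan~\cite{hj}, and nonnegativity of the variance-optimal density for continuous prices is classical~\cite{ds}. Our trading rules are forms of portfolio insurance~\cite{bp} with a profit barrier.

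\paragraph{Organization.}
Section~\ref{sec:model} sets up the market, and Section~\ref{sec:shift} proves the entropy inequality. Section~\ref{sec:value} evaluates the game, Section~\ref{sec:frontier} derives the frontier, and Section~\ref{sec:prior} applies it to a constant unknown drift. The longer proofs are collected in the appendices.

\section{Learning, Trading, and Pricing Measures}\label{sec:model}

\subsection{Market and information}

The hidden variable $\theta$ takes values in a Polish space and has prior $\nu$. It is independent of a $d$-dimensional Brownian motion $W$. On a finite interval $[0,T]$, the investor observes
\begin{equation}\label{eq:model}
 dY_t=\beta_t(\theta,Y)\,dt+dW_t,\qquad Y_0=0,
\end{equation}
together with a c\`adl\`ag signal $R$ whose path is a measurable function of $\theta$. Any noise in this signal is included in $\theta$. The drift $\beta_t(\theta,y)$ is jointly measurable and depends on the continuous path $y$ only up to time $t$. We write $\|\cdot\|$ for the norm of $L^2([0,T];\R^d)$.

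\begin{assumption}[Bounded feedback]\label{ass:feedback}
Equation~\eqref{eq:model} has a solution, and $\|\beta(\theta,y)\|<\infty$ for all $(\theta,y)$. There is $\Lambda\ge1$ such that, for all $\theta$, $y$ and $\varphi\in L^2([0,T];\R^d)$,
\[
 \Bigl\|\beta\Bigl(\theta,y+\int_0^\cdot\varphi_t\,dt\Bigr)-\beta(\theta,y)\Bigr\|\le(\Lambda-1)\|\varphi\|.
\]
\end{assumption}

Because $\|\beta\|$ is finite on every path, Girsanov's theorem shows that the law $\bar\PP$ of $(\theta,Y)$ is the same for all weak solutions. It is equivalent to the product of $\nu$ and Wiener measure~\cite[Chapter~7]{ls}. The reference measure $\PP$ is the law of $(Y,R)$ on canonical space, which carries the usual augmentation of the observation filtration.

We say that there is \emph{no feedback} when $\Lambda=1$. This holds whenever $\beta$ does not depend on $y$. It covers constant drifts with any prior, and hidden Gaussian or Markov-chain drifts driven by independent noise~\cite{lakner,sh}, with or without expert opinions~\cite{fgw}. For an example with feedback, let $\beta_t=f(\theta,\xi_t)$, where $f$ is $l$-Lipschitz in $\xi$ and $d\xi=-k\xi\,dt+\Sigma\,dY$ with $k>0$. Young's convolution inequality gives $\Lambda=1+l\|\Sigma\|_{\rm op}/k$ at every horizon. Predictors that are correlated with returns, as in~\cite{ko}, are therefore allowed when they mean-revert in this form.

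\subsection{Strategies and pricing measures}

Exposures to $Y$ lie in a closed convex cone $K\subset\R^d$, with Euclidean projection $\Pi$. Taking $K=\R^n\times\{0\}$ makes the last coordinates non-traded factors, and taking an orthant forbids short positions. Every $a\in\R^d$ satisfies $k\cdot(a-\Pi a)\le0$ for all $k\in K$.

Let $\U$ be the set of predictable $K$-valued processes $u$ for which $\|u\|$ and $\sup_t|\int_0^tu\cdot dY|$ are bounded. The terminal gains form the convex cone
\[
 \X=\Bigl\{\int_0^Tu\cdot dY:\ u\in\U\Bigr\}.
\]
A \emph{fund} is a process $F_t=\exp(\int_0^t\pi\cdot dY-\frac12\int_0^t|\pi_r|^2dr)$ with $\pi\in\U$. Equivalently, it is a process $1+\int u\cdot dY$, with $u\in\U$, that is bounded away from zero. In particular, the funds form a convex set.

Write $H(\QQ)=\KL(\QQ\Vert\PP)$, and let $\A$ be the set of measures with $H(\QQ)<\infty$. A \emph{pricing measure} is a probability $\MM\ll\PP$ under which $k\cdot Y$ is a local supermartingale for every $k\in K$. These measures form the set $\M$.

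\begin{assumption}\label{ass:kappa}
The minimal entropy $\kappa=\inf_{\MM\in\M}H(\MM)$ is finite.
\end{assumption}

Both assumptions are in force throughout. Making $Y$ a Brownian motion independent of $R$ gives a pricing measure equivalent to $\PP$. Hence every $\QQ\ll\PP$ has a predictable drift $a^\QQ$, with $\|a^\QQ\|<\infty$ $\QQ$-a.s., such that $B^\QQ=Y-\int a^\QQ dt$ is a $\QQ$-Brownian motion.

We will recognize pricing measures as follows. Suppose that, in some filtration, $(Y',R)$ is adapted and each $k\cdot Y'$, $k\in K$, is a continuous local supermartingale starting at zero. If the law of $(Y',R)$ is absolutely continuous with respect to $\PP$, it belongs to $\M$. Indeed, $k\cdot Y'$ stopped on leaving $(-n,n)$ is a bounded supermartingale, and it remains one in the filtration of $(Y',R)$.

\subsection{The game and the Merton problem}

Let $g>0$ be the shortfall of initial wealth from the target, and let $\eps>0$. The value of the game is
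\[
 V^\eps(g)=\inf_{X\in\X}\sup_{\QQ\in\A}\Bigl\{\E_\QQ[(g-X)^2]-\frac1\eps H(\QQ)\Bigr\}.
\]
A target below initial wealth is covered by replacing $K$ with $-K$. The Gibbs variational formula~\cite{de} and scaling give
\[
 \eps V^\eps(g)=v(\eps g^2),\qquad v(s)=\inf_{X\in\X}\log\E_\PP[e^{s(1-X)^2}].
\]
Our lower bounds on $v$ use only that $\E_\MM[X]\le0$ for $\MM\in\M\cap\A$. Theorems~\ref{thm:uniform} and~\ref{thm:sharp} therefore hold for every larger class of gains with this property, including the class used in~\cite{au}.

We need three further quantities. For $p>0$ and $\QQ\ll\PP$, with $F$ ranging over funds, let
\[
 \Psi(p)=-\log\inf_F\E_\PP[F_T^{-p}],\qquad
 \Gamma(\QQ)=\sup_F\E_\QQ[\log F_T],\qquad
 A(\QQ)=\inf_{X\in\X}\E_\QQ[(1-X)^2].
\]
Thus $\Psi(p)/p$ is the log certainty equivalent of a Merton investor with relative risk aversion $1+p$. Under $\QQ$, the best expected log return is $\Gamma(\QQ)$ and the best squared Sharpe ratio is $1/A(\QQ)-1$. The function $A$ is concave and nonnegative. The next lemma collects standard duality facts, and Appendix~\ref{app:dual} proves them for our strategy class.

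\begin{lemma}[Dual forms]\label{lem:dual}
Let $\QQ\ll\PP$.
\begin{enumerate}
\item[(i)] We have $\Gamma(\QQ)=\frac12\E_\QQ\|\Pi a^\QQ\|^2$. Also, $\QQ\in\M$ if and only if $\E_\QQ[X]\le0$ for all $X\in\X$. The infimum defining $\kappa$ is attained.
\item[(ii)] If $\MM\in\M$ and $\MM\ll\QQ$, then $A(\QQ)\ge1/\E_\QQ[(d\MM/d\QQ)^2]$. If $A(\QQ)>0$, equality holds for some such $\MM$.
\item[(iii)] For $p,s,\eta>0$,
\begin{gather}
 \Psi(p)=\min_{\QQ\in\A}\{H(\QQ)+p\Gamma(\QQ)\},\qquad
 v(s)=\max_{\QQ\in\A}\{sA(\QQ)-H(\QQ)\},\label{eq:dual}\\
 \alpha(\eta):=\max_{H(\QQ)\le\eta}A(\QQ)=\inf_{X\in\X}\sup_{H(\QQ)\le\eta}\E_\QQ[(1-X)^2].\label{eq:alpha}
\end{gather}
\end{enumerate}
\end{lemma}

We often use the entropy inequality $\E_\QQ[f]\le H(\QQ)+\log\E_\PP[e^f]$. We write $\QQ_E=\QQ(\cdot\mid E)$ and $h(q)=-q\log q-(1-q)\log(1-q)$. For $q=\QQ(E)$,
\begin{equation}\label{eq:chain}
 H(\QQ)=qH(\QQ_E)+(1-q)H(\QQ_{E^c})-h(q),\qquad H(\QQ_E)\ge-\log\PP(E).
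\end{equation}

\section{The Cost of Removing the Drift}\label{sec:shift}

The adversary might look for a cheap model in which trading is almost useless, although the model is not a pricing measure. Bounded feedback rules this out. We subtract the remaining drift from the observed path, and we show that the subtraction costs little entropy.

\begin{lemma}[Adapted shifts]\label{lem:shift}
Let $\QQ\in\A$, and let $\varphi$ be predictable with $\mathcal E=\frac12\E_\QQ\|\varphi\|^2<\infty$. Suppose that $\|\varphi\|=0$ $\QQ$-a.s.\ outside an event $E$ with $q=\QQ(E)>0$. Then the law $\QQ^\varphi$ of $(Y-\int\varphi\,dt,R)$ under $\QQ$ satisfies
\[
 H(\QQ^\varphi)\le H(\QQ)+2\Lambda\sqrt{\mathcal E\,qH(\QQ_E)}+\Lambda^2\mathcal E.
\]
\end{lemma}

\begin{proof}
First let $\|\varphi\|$ be bounded. We work in the filtration generated by $Y$ and $\theta$, with $\theta$ known at time zero. Lift $\QQ$ to $\bar\QQ=(d\QQ/d\PP)(Y,R)\,\bar\PP$, so that $\KL(\bar\QQ\Vert\bar\PP)=H(\QQ)$. Put
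\[
 Y'=Y-\int\varphi\,dt,\qquad \zeta=\varphi-\beta(\theta,Y)+\beta(\theta,Y'),\qquad N=\int_0^T\zeta\cdot dW.
\]
Then $\|\zeta\|\le\Lambda\|\varphi\|$ on every path, and $dY'=\beta(\theta,Y')\,dt+dW-\zeta\,dt$.

Under $\bar\PP'=e^{N-\|\zeta\|^2/2}\,\bar\PP$, the process $W-\int\zeta\,dt$ is Brownian and $\theta$ still has law $\nu$. By uniqueness in law, $(Y',R)$ has law $\PP$ under $\bar\PP'$. Data processing gives
\begin{equation}\label{eq:dp}
 H(\QQ^\varphi)\le\KL(\bar\QQ\Vert\bar\PP')\le H(\QQ)-\E_{\bar\QQ}[N]+\Lambda^2\mathcal E.
\end{equation}
Here $N$ is $\bar\QQ$-integrable, because it has all exponential moments under $\bar\PP$.

Both $N$ and $\|\zeta\|$ vanish $\bar\QQ$-a.s.\ outside $E$. For $t>0$, the variable $e^{-tN-t^2\|\zeta\|^2/2}$ has $\bar\PP$-mean one. The entropy inequality for $\bar\QQ_E$, multiplied by $q/t$, therefore gives
\[
 -\E_{\bar\QQ}[N]\le\frac{qH(\QQ_E)}t+t\Lambda^2\mathcal E.
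\]
Minimize over $t$ and substitute into~\eqref{eq:dp}. For general $\varphi$, stop when $\int_0^t|\varphi_r|^2dr$ reaches $n$. The shifted laws converge to $\QQ^\varphi$ in total variation, and entropy is lower semicontinuous.
\end{proof}

\begin{theorem}[Entropy triangle inequality]\label{thm:triangle}
Under Assumptions~\ref{ass:feedback} and~\ref{ass:kappa}, every $\QQ\in\A$ satisfies
\begin{equation}\label{eq:triangle}
 \sqrt\kappa\le\sqrt{H(\QQ)}+\Lambda\sqrt{\Gamma(\QQ)}.
\end{equation}
The function $\Psi$ is concave and nondecreasing, and
\begin{equation}\label{eq:psi}
 \frac{p}{p+\Lambda^2}\,\kappa\le\Psi(p)\le\kappa.
\end{equation}
If $Z\ge0$ and $\E_\PP[ZF_T]\le1$ for every fund, then for $0<\lambda<1$,
\begin{equation}\label{eq:laplace}
 \E_\PP[Z^{1-\lambda}]\le e^{-\lambda\Psi(1/\lambda-1)}\le e^{-\lambda\kappa+\lambda^2\Lambda^2\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
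We may assume $\Gamma(\QQ)<\infty$. Lemma~\ref{lem:shift}, with $\varphi=\Pi a^\QQ$ and $E$ the whole space, gives $H(\QQ^\varphi)\le(\sqrt{H(\QQ)}+\Lambda\sqrt{\Gamma(\QQ)})^2$. The shifted path has drift $a^\QQ-\Pi a^\QQ$, so $\QQ^\varphi\in\M$. This proves~\eqref{eq:triangle}.

By Cauchy--Schwarz, $\kappa\le(1+\Lambda^2/p)(H(\QQ)+p\Gamma(\QQ))$. With~\eqref{eq:dual}, this is the lower bound in~\eqref{eq:psi}. The same representation gives concavity and monotonicity, and it gives the upper bound because $\Gamma=0$ on $\M$.

Finally, let $p=1/\lambda-1$. H\"older's inequality gives $\E_\PP[Z^{1-\lambda}]\le\E_\PP[ZF_T]^{1-\lambda}\,\E_\PP[F_T^{-p}]^\lambda$. Take the infimum over $F$, and use $\Psi(p)\ge\kappa-\Lambda^2\kappa/(p+1)$.
\end{proof}

The bound~\eqref{eq:laplace} applies to the density $Z$ of every pricing measure. It says that, under that measure, $\log Z$ is unlikely to fall much more than $\Lambda\sqrt\kappa$ below $\kappa$. This uniformity over $\M$ takes the place of completeness. We also record two consequences of the theorem:
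\begin{equation}\label{eq:conseq}
 H(\QQ)\ge\kappa-2\Lambda\sqrt{\kappa\Gamma(\QQ)},\qquad
 |\Psi(p)-\Psi(p')|\le\frac{16\Lambda^2}{\kappa}|p-p'|\quad\text{for }p,p'\ge\frac\kappa2>0.
\end{equation}
The second follows from concavity and $\Psi(\kappa/2)-\Psi(\kappa/4)\le4\Lambda^2$.

\section{The Value of the Game}\label{sec:value}

\subsection{A bound at every shortfall}

\begin{theorem}[Value up to a constant]\label{thm:uniform}
Under Assumptions~\ref{ass:feedback} and~\ref{ass:kappa}, for every $s>0$,
\[
 (s-\kappa)^+\le v(s)\le\log\bigl(1+e^{s-\Psi(2s/3)}\bigr)\le(s-\kappa)^++c_\Lambda,
\]
where $c_\Lambda=\log(1+e^{3\Lambda^2/2})$. The following rule meets the upper bounds up to an arbitrarily small error: invest one third of the shortfall in a fund that is nearly optimal for $\Psi(2s/3)$, and sell if the fund quadruples.
\end{theorem}

\begin{proof}
We have $v\ge0$, and $A=1$ on $\M$, so the lower bound follows from~\eqref{eq:dual}.

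For a fund $F$, let $\tau$ be the hitting time of $4$ and put $X=(F_{\tau\wedge T}-1)/3$. We claim that
\[
 \Bigl(\frac{4-f}3\Bigr)^2\le1-\frac23\log f,\qquad0<f\le4.
\]
The right side minus the left has derivative $-2(f-1)(f-3)/(9f)$. It vanishes at $f=1$ and equals $1-\frac23\log4>0$ at $f=4$, which proves the claim. Now $1-X$ is zero if $\tau\le T$ and equals $(4-F_T)/3$ otherwise. Hence
\[
 e^{s(1-X)^2}\le1+e^sF_T^{-2s/3}.
\]
Take expectations and minimize over $F$. With $p=2s/3$, \eqref{eq:psi} gives
\[
 s-\Psi(p)\le\frac{p(s-\kappa)}{p+\Lambda^2}+\frac{s\Lambda^2}{p+\Lambda^2}\le(s-\kappa)^++\frac32\Lambda^2.\qedhere
\]
\end{proof}

The precommitment criterion of~\cite{au}, in which the investor also selects the target, follows at once.

\begin{corollary}[Mean--variance value]\label{cor:mv}
For $\lambda>0$, the quantity
\[
 \inf_{X\in\X}\sup_{\QQ\in\A}\{\Var_\QQ(X)-2\lambda\E_\QQ[X]-H(\QQ)/\eps\}
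\]
exceeds $\bigl((\sqrt{\kappa/\eps}-\lambda)^+\bigr)^2-\kappa/\eps$ by an amount in $[0,c_\Lambda/\eps]$.
\end{corollary}

\begin{proof}
For any bounded $X$, the embedding of~\cite[Section~6]{au} writes the supremum as $\lambda^2+\min_{g\in\R}\{\eps^{-1}\log\E_\PP[e^{\eps(g-X)^2}]-2\lambda g\}$. The braces are nonnegative for $g\le0$, and they vanish at $(X,g)=(0,0)$. The quantity is therefore $\lambda^2+\inf_{g>0}\{V^\eps(g)-2\lambda g\}$. Apply Theorem~\ref{thm:uniform}, and note that $(g^2-\kappa/\eps)^+-2\lambda g$ is smallest at $g=\max\{\lambda,\sqrt{\kappa/\eps}\}$.
\end{proof}

Some bound on feedback is necessary, even in a complete market.

\begin{proposition}[The order $\Lambda^2$ is sharp]\label{prop:example}
Let $d=1$, $K=\R$, $T=2$ and $\beta_t=LY_1\mathbf 1_{\{t>1\}}$ with $L>0$, and let there be no signal. Then Assumption~\ref{ass:feedback} holds with $\Lambda=1+L$, we have $\kappa=L^2/2$, and $v(\kappa)\ge L^2/12-1/20$.
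\end{proposition}

\begin{proof}
The feedback bound follows from Cauchy--Schwarz. The only pricing measure is Wiener measure $\MM$, and its entropy is $L^2/2$. Reweight $\MM$ by a function of $Y_1$ so that $Y_1\sim\mathcal N(0,\gamma)$, and call the result $\QQ$. For $\gamma>1/2$, Lemma~\ref{lem:dual}(ii) and Gaussian integration give
\[
 A(\QQ)\ge\frac{\sqrt{2\gamma-1}}\gamma,\qquad H(\QQ)=\gamma\kappa+\frac{\gamma-1-\log\gamma}2.
\]
At $\gamma=5/8$, \eqref{eq:dual} yields $v(\kappa)\ge(4/5-5/8)\kappa-1/20$.
\end{proof}

\subsection{The exact asymptotic value}

In the rest of this section, $C$ and the constants in $O(\cdot)$ depend only on $\Lambda$.

\begin{theorem}[Reduction to Merton's problem]\label{thm:sharp}
Under Assumptions~\ref{ass:feedback} and~\ref{ass:kappa}, if $\kappa\ge C$ and $s\ge\kappa/2$, then
\begin{equation}\label{eq:sharp}
 \log\bigl(1+e^{s-\Psi(2s)-C\kappa^{-1/4}}\bigr)-Ce^{-\kappa/C}
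 \le v(s)\le\log\bigl(1+e^{s-\Psi(2s)+C\kappa^{-1/2}}\bigr).
\end{equation}
If $\kappa\ge C$ and $s\le\kappa/2$, then $v(s)=O(e^{-\kappa/2})$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For the upper bound, we test each model against the error $\sqrt{(\log Z+b)^+}$, where $Z$ is the density of its variance-optimal pricing measure. This is the shape that the Lambert payoff of~\cite{au} takes at large $Z$.

For the lower bound, we start from the measure that attains $\Psi(2s)$ in~\eqref{eq:dual}. Its optimal growth $\Gamma$ is small. That alone does not make its Sharpe ratio small, because the drift may be large on a rare event. We remove the drift on this event by the localized form of Lemma~\ref{lem:shift}, and then mix the repaired measure with $\PP$.

\subsection{From the value to trading}

\begin{theorem}[The doubling rule]\label{thm:double}
Let Assumptions~\ref{ass:feedback} and~\ref{ass:kappa} hold with $\Lambda=1$, and let $\kappa\ge C$ and $s>0$. Put $p=2\max\{s,0.9\kappa\}$. Let $(F^n)$ be any sequence of funds with $\E_\PP[(F^n_T)^{-p}]\to e^{-\Psi(p)}$. Let $\tau_n$ be the first time at which $F^n$ reaches $2$, and put $X^n=F^n_{\tau_n\wedge T}-1$. Then
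\[
 \limsup_{n\to\infty}\log\E_\PP[e^{s(1-X^n)^2}]\le v(s)+C\kappa^{-1/4}.
\]
\end{theorem}

In the original units, the investor buys the amount $g$ of a Merton fund and sells on reaching the target. The loss never exceeds $g$. All filtering, hedging of signals and handling of constraints takes place inside the fund, which is computed under the reference model.

\section{The Robust Frontier}\label{sec:frontier}

Let $\Sh_\QQ(X)=(\E_\QQ[X])^+/\sqrt{\Var_\QQ(X)}$, with $0/0=0$, and define
\[
 S(\eta)=\sup_{X\in\X}\ \inf_{H(\QQ)\le\eta}\Sh_\QQ(X).
\]
We have $1/(1+\Sh_\QQ(X)^2)=\min_{t\ge0}\E_\QQ[(1-tX)^2]$. This number lies between $A(\QQ)$ and $\E_\QQ[(1-X)^2]$, so~\eqref{eq:alpha} gives
\begin{equation}\label{eq:S}
 1+S(\eta)^2=1/\alpha(\eta).
\end{equation}
One could instead divide the worst mean by the worst standard deviation, taken under different measures. By~\eqref{eq:alpha}, the best such ratio lies between $(1-\sqrt\alpha)/\sqrt\alpha$ and $S(\eta)$, so it differs from $S(\eta)$ by at most one.

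\begin{theorem}[Slope of the frontier]\label{thm:frontier}
Under Assumptions~\ref{ass:feedback} and~\ref{ass:kappa}, $S(\eta)=0$ for $\eta\ge\kappa$, and
\begin{equation}\label{eq:front1}
 \frac\kappa{\eta+c_\Lambda}\le1+S(\eta)^2\le\frac\kappa\eta\qquad\text{for }0<\eta<\kappa.
\end{equation}
The rule of Theorem~\ref{thm:uniform} with $s=\kappa$ meets the lower bound for all $\eta$ at once, up to an arbitrarily small increase of $c_\Lambda$. For fixed $\eta$ and $\Lambda$, as $\kappa\to\infty$,
\begin{equation}\label{eq:front2}
 \eta\bigl(1+S(\eta)^2\bigr)=\Psi(2\kappa)-\log\frac\kappa\eta-1+O(\kappa^{-1/4})
\end{equation}
uniformly over markets. Here $\kappa-\Lambda^2/2\le\Psi(2\kappa)\le\kappa$.
\end{theorem}

\begin{proof}
Let $\MM$ attain $\kappa$. For $0\le w\le1$, the mixture $w\MM+(1-w)\PP$ has $H\le w\kappa$ by convexity and $A\ge w$ by concavity. Hence $\alpha(\eta)\ge\min\{1,\eta/\kappa\}$. In the other direction, the entropy inequality gives
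\[
 s\,\E_\QQ[(1-X)^2]\le H(\QQ)+\log\E_\PP[e^{s(1-X)^2}],\qquad\text{so that}\qquad \alpha(\eta)\le\frac{\eta+v(s)}s.
\]
Take $s=\kappa$ and apply Theorem~\ref{thm:uniform}. The bounds on $\Psi(2\kappa)$ come from~\eqref{eq:psi}, and Appendix~\ref{app:frontier} proves~\eqref{eq:front2}.
\end{proof}

Without feedback, all markets with the same large $\kappa$ thus give values of $\eta(1+S^2)$ in a window of width $\frac12+o(1)$. Both ends occur in the model of~\cite{au}. In that complete market, truncating and replicating the usual optimal payoff gives $\Psi(p)=-(1+p)\log\E_\PP[Z^{p/(1+p)}]$, where $Z$ is the pricing density. For a known nonzero drift this equals $\kappa p/(1+p)$, so $\kappa-\Psi(2\kappa)\to\frac12$ as $T\to\infty$. For a Gaussian prior with positive variance, the moment formula in~\cite[Lemma~A.1]{au} gives $\kappa-\Psi(2\kappa)\to0$.

We call a maximizer in~\eqref{eq:alpha} \emph{least favorable}.

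\begin{theorem}[The least favorable model]\label{thm:worst}
Fix $\eta>0$ and $\Lambda$. Consider markets that satisfy Assumptions~\ref{ass:feedback} and~\ref{ass:kappa} with $\kappa\to\infty$, and in each let $\QQ$ be least favorable. There are an event $E$ and a pricing measure $\MM$ such that
\[
 \PP(E)\le e^{-\kappa+\kappa^{3/4}},\qquad\kappa\,\QQ(E)\to\eta,\qquad
 \|\QQ_E-\MM\|_{\rm TV}\to0,\qquad H(\QQ_{E^c})\to0.
\]
\end{theorem}

In robust Merton problems the adversary typically lowers the drift a little on every path~\cite{maenhout,ab}. Against an optimized Sharpe ratio, it spends essentially its whole budget on a rare scenario with no risk premium. In particular, $\|\QQ-\PP\|_{\rm TV}\to0$ although the radius is fixed. No test based on the observed path then separates the two models, which matters when the radius is calibrated by detection errors as in~\cite{ahs}.

\section{The Prior and the Horizon}\label{sec:prior}

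Now let the drift be a constant vector $\rho=\rho(\theta)$, so that $\Lambda=1$. The prior, the cone and the signal remain arbitrary. An investor who knew $\rho$ could earn the instantaneous Sharpe ratio $|\Pi\rho|$.

\begin{proposition}[Minimal entropy for a constant drift]\label{prop:static}
Let $n$ be the dimension of the span of $K$, and let $\bar\kappa=-\log\E_\nu[e^{-T|\Pi\rho|^2/2}]$. Then
\[
 \sqrt{\bar\kappa}-\sqrt{2n}\le\sqrt\kappa\le\sqrt{\bar\kappa}.
\]
\end{proposition}

The growth of $\bar\kappa$ in $T$ is decided by the prior mass at small values of $|\Pi\rho|$. With Theorem~\ref{thm:frontier}, this gives the following three regimes for fixed $\eta$.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Prior & $\bar\kappa$ as $T\to\infty$ & $S(\eta)^2$ as $T\to\infty$\\
\midrule
$\operatorname{ess\,inf}|\Pi\rho|=r_0>0$ & $\sim r_0^2T/2$ & $\sim r_0^2T/(2\eta)$\\
$\nu(|\Pi\rho|\le r)=r^{k+o(1)}$ as $r\downarrow0$, $k>0$ & $\sim(k/2)\log T$ & $\sim k\log T/(2\eta)$\\
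$\nu(\Pi\rho=0)=q>0$ & $\le\log(1/q)$ & $\le\log(1/q)/\eta$\\
\bottomrule
\end{tabular}
\end{center}

The signal does not appear in the table. Even a signal that reveals $\rho$ at time zero leaves the leading term unchanged, because the adversary can change its law too. A nondegenerate Gaussian prior belongs to the second row, with $k=d$, when $K=\R^d$. It belongs to the third when $K$ is an orthant, so a ban on short positions makes the robust Sharpe ratio bounded in the horizon.

Au~\cite{au} shows that Gaussian learning gives the non-robust strategy a finite worst-case cost. The frontier lets us measure how far that strategy is from optimal.

\begin{proposition}[Efficiency of Bayesian Markowitz]\label{prop:markowitz}
Let $K=\R^d$ and $\rho\sim\mathcal N(0,I_d)$, with no signal. Let $Z$ be the pricing density, and let $X_0=1-Z/\E_\PP[Z^2]$ be the non-robust efficient payoff. For fixed $d$ and $\eta>0$,
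\[
 \lim_{T\to\infty}\frac{\inf_{H(\QQ)\le\eta}\Sh_\QQ(X_0)^2}{S(\eta)^2}=2^{-d}.
\]
\end{proposition}

\section{Conclusion}

Under bounded feedback, the minimal entropy determines the normalized value of the robust tracking game up to a constant. For large entropy, a Merton problem supplies that constant. Neither statement needs completeness or a finite-dimensional filter. The squared slope of the robust frontier is then asymptotically the minimal entropy divided by the radius of doubt.

Our strategies rely on continuous prices and continuous trading to stop at the target. We have proved asymptotic optimality of the doubling rule only without feedback, and we do not know whether the rate $\kappa^{-1/4}$ is best possible. Price jumps and state-dependent constraints would require a different shift argument.

\appendix

\section{Dual forms}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
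We identify measures with their densities and use the weak topology of $L^1(\PP)$. The sublevel sets of $H$ are convex, closed and uniformly integrable, hence weakly compact.

(i) For $\pi\in\U$, the integral $\int\pi\cdot dB^\QQ$ is a square-integrable martingale. Therefore
\[
 \E_\QQ[\log F_T]=\E_\QQ\int_0^T\Bigl(\pi\cdot a^\QQ-\frac12|\pi|^2\Bigr)dt.
\]
The integrand has maximum $\frac12|\Pi a^\QQ|^2$ over $K$, attained at $\Pi a^\QQ$. Truncating and stopping this process gives the formula by monotone convergence. If $\QQ\in\M$, then $u\cdot a^\QQ\le0$ for $u\in\U$, so $\E_\QQ[X]\le0$ on $\X$. Conversely, this inequality and Jensen's give $\Gamma(\QQ)=0$. Then $\Pi a^\QQ=0$, and so $\QQ\in\M$. It follows that $\M$ is weakly closed and that $\kappa$ is attained.

(ii) The inequality is Cauchy--Schwarz applied to $\E_\MM[1-X]\ge1$. Let $G$ be the element of least norm in the $L^2(\QQ)$-closure of $1-\X$. Stopping a gain when it first reaches $1$ makes the error nonnegative and does not increase its size. Every minimizing sequence converges to $G$, so $G\ge0$. Projection onto a cone gives $\E_\QQ[GX]\le0$ for $X\in\X$ and $\E_\QQ[G(1-G)]=0$. Hence $\E_\QQ[G]=\E_\QQ[G^2]=A(\QQ)$. By (i), $d\MM=G\,d\QQ/A(\QQ)$ is a pricing measure, and it gives equality.

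(iii) We use the lopsided minimax theorem~\cite[Chapter~6, Section~2]{ae}. Let a real function on a product of convex sets be concave and upper semicontinuous in the first variable and convex in the second. Suppose that its superlevel sets in the first variable are compact for one value of the second. Then the supremum and infimum can be exchanged, and the outer supremum is attained.

Apply this on $\A$ to $\E_\QQ[-p\log F_T]-H(\QQ)$, which is convex in $\pi\in\U$, and to $s\E_\QQ[(1-X)^2]-H(\QQ)$. The integrands are bounded, and compactness holds at $\pi=0$ and $X=0$. The Gibbs formula gives~\eqref{eq:dual}. The same theorem on the compact entropy ball gives~\eqref{eq:alpha}.
\end{proof}

\section{The asymptotic value and the doubling rule}\label{app:sharp}

Throughout this appendix, $\kappa$ is large in terms of $\Lambda$, and $s\ge\kappa/2$.

\subsection{The upper bound in Theorem~\ref{thm:sharp}}

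We first check that, for all real $x$,
\begin{equation}\label{eq:sqrt}
 \sqrt{(1+x)^+}\ge2-e^{-x/2}-(x^-)^3.
\end{equation}
For $x\ge0$, the two sides agree at zero and the left has the larger derivative. For $x\le-1$, the right side is negative. For $x=-t\in(-1,0)$, the power series give $\sqrt{1-t}\ge1-t/2-t^2/8-3t^3/8$ and $2-e^{t/2}\le1-t/2-t^2/8$.

Put
\[
 \delta=68\Lambda^3\kappa^{3/2}/s^2,\qquad b=s-\Psi(2s-1)+\delta.
\]
By~\eqref{eq:conseq}, $b=s-\Psi(2s)+O(\kappa^{-1/2})$. By~\eqref{eq:dual}, it suffices to show that $sA(\QQ)-H(\QQ)\le\log(1+e^b)$ whenever $\QQ\in\A$ and $A(\QQ)>0$.

Let $\MM$ give equality in Lemma~\ref{lem:dual}(ii). Put $Z=d\MM/d\PP$, $\ell=\log Z$ and $J=\sqrt{(\ell+b)^+}$. Since $e^{J^2}\le1+e^bZ$, Cauchy--Schwarz and the entropy inequality give
\[
 A(\QQ)\,\E_\MM[J]^2\le\E_\QQ[J^2]\le H(\QQ)+\log(1+e^b).
\]
It remains to prove that $\E_\MM[J]\ge\sqrt s$.

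Set $x=(\ell-\Psi(2s-1)+\delta)/s$, so that $J^2=s(1+x)^+$. The first inequality in~\eqref{eq:laplace}, with $\lambda=1/(2s)$, gives $\E_\MM[e^{-x/2}]\le e^{-\delta/(2s)}$. The second, with $\lambda=1/(\Lambda\sqrt\kappa)$, gives $\E_\MM[e^{\lambda(\kappa-\ell)}]\le e$. Because $x^-\le(\kappa-\ell)^+/s$, we obtain
\[
 \E_\MM[(x^-)^3]\le\frac{6e\Lambda^3\kappa^{3/2}}{s^3}\le\frac\delta{4s}.
\]
Since $\delta\le2s$, \eqref{eq:sqrt} now yields $\E_\MM[J]/\sqrt s\ge2-e^{-\delta/(2s)}-\delta/(4s)\ge1$. This proves the upper bound. The last assertion of the theorem follows because $v$ is nondecreasing and $\Psi(\kappa)\ge\kappa-\Lambda^2$.\qed

\subsection{The lower bound in Theorem~\ref{thm:sharp}}

\begin{lemma}[Repairing the Merton adversary]\label{lem:repair}
There are $\QQ'\in\A$ and $\MM'\in\M$ with $\frac12\le d\MM'/d\QQ'\le\frac32$ such that $\chi=\E_{\QQ'}[(d\MM'/d\QQ'-1)^2]$ satisfies
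\[
 \chi=O(1/\kappa),\qquad H(\QQ')+s\chi\le\Psi(2s)+C\kappa^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $\QQ$ attain $\Psi(2s)$ in~\eqref{eq:dual}, and write $\Gamma=\Gamma(\QQ)$ and $a=a^\QQ$. We have $H(\QQ)+2s\Gamma\le\kappa$, so~\eqref{eq:conseq} gives $s\Gamma\le\Lambda\sqrt{\kappa\Gamma}$. Hence
\begin{equation}\label{eq:gamma}
 \Gamma\le\Lambda^2\kappa/s^2\le4\Lambda^2/\kappa,\qquad s\Gamma\le2\Lambda^2.
\end{equation}

\emph{Construction.} Let $\delta=\kappa^{-1/4}\le\frac12$, and let $D$ be the stochastic exponential of $-\int\Pi a\cdot dB^\QQ$. Let $\tau$ be the first time at which $|D-1|=\delta$, capped at $T$. By It\^o's isometry,
\begin{equation}\label{eq:D}
 \E_\QQ[(D_\tau-1)^2]\le2(1+\delta)^2\Gamma.
\end{equation}
By Chebyshev's inequality, $E=\{\tau<T\}$ has probability $q=\QQ(E)=O(\kappa^{-1/2})$. In particular, $q\le\frac12$.

Put $\varphi=\Pi a\,\mathbf 1_{(\tau,T]}$ and $Y'=Y-\int\varphi\,dt$. Let $\QQ'$ and $\MM'$ be the laws of $(Y',R)$ under $\QQ$ and under $D_\tau\QQ$. Lemma~\ref{lem:shift} gives $\QQ'\in\A$. The density $d\MM'/d\QQ'$ is a conditional expectation of $D_\tau$, so it lies in $[1-\delta,1+\delta]$. Under $D_\tau\QQ$, the change of measure removes $\Pi a$ before $\tau$, and the shift removes it afterwards. Thus $Y'$ has drift $a-\Pi a$, and $\MM'\in\M$. Jensen's inequality, \eqref{eq:D} and~\eqref{eq:gamma} give
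\begin{equation}\label{eq:chi}
 \chi=O(1/\kappa),\qquad s\chi\le2s\Gamma+O(\kappa^{-1/4}).
\end{equation}

\emph{Cost of the shift.} If $q=0$, then $\QQ'=\QQ$ and we are done. Otherwise we show that $E$ carries only a small part of the entropy of $\QQ$. The shift is the identity on $E^c$, so
\[
 (1-q)\QQ_{E^c}\le\QQ'\le2\MM'
\]
as measures. The entropy inequality relative to $\MM'$, applied to $\log F_T$, gives $\Gamma(\QQ_{E^c})\le\KL(\QQ_{E^c}\Vert\MM')\le\log4$. By~\eqref{eq:conseq}, $H(\QQ_{E^c})\ge\kappa-3\Lambda\sqrt\kappa$. Since $H(\QQ)\le\kappa$, \eqref{eq:chain} gives
\[
 qH(\QQ_E)\le q\kappa+3\Lambda\sqrt\kappa+\log2=O(\sqrt\kappa).
\]
Lemma~\ref{lem:shift}, with $\mathcal E\le\Gamma=O(1/\kappa)$, now yields $H(\QQ')\le H(\QQ)+O(\kappa^{-1/4})$. Adding~\eqref{eq:chi} completes the proof.
\end{proof}

For $0\le w\le1$, let $\QQ^w=w\QQ'+(1-w)\PP$ and $z=d\QQ'/d\PP$. Since $\log(1+t)\le\sqrt t$, we have
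\[
 (x+y)\log(x+y)\le x\log x+y\log y+2\sqrt{xy}\qquad(x,y\ge0).
\]
Apply this with $x=wz$ and $y=1-w$, for which $2\sqrt{xy}\le\sqrt z$. Because $z\le2\,d\MM'/d\PP$, \eqref{eq:laplace} gives $\E_\PP[\sqrt z]\le\sqrt2e^{-\Psi(1)/2}$, and $\Psi(1)\ge\kappa/(1+\Lambda^2)$. Together with concavity of $A$ and Lemma~\ref{lem:dual}(ii), this shows that
\begin{equation}\label{eq:mix}
 H(\QQ^w)\le wH(\QQ')-h(w)+Ce^{-\kappa/C},\qquad A(\QQ^w)\ge\frac w{1+\chi}\ge w(1-\chi).
\end{equation}
Substitute into~\eqref{eq:dual}, and use $\max_w\{wt+h(w)\}=\log(1+e^t)$ with $t=s-s\chi-H(\QQ')$. Lemma~\ref{lem:repair} gives the lower bound in~\eqref{eq:sharp}.\qed

\subsection{Proof of Theorem~\ref{thm:double}}

We show that, for $s\ge0.9\kappa$ and $p=2s$,
\begin{equation}\label{eq:goal}
 \limsup_n\E_\PP[e^{s(1-X^n)^2}]\le1+e^{s-\Psi(p)}(1+C\kappa^{-1/2}).
\end{equation}
Theorem~\ref{thm:sharp} then gives the claim for these $s$. For any smaller positive $s$, the cost is at most the cost at $0.9\kappa$, which is $O(e^{-\kappa/10})$ by~\eqref{eq:goal} and~\eqref{eq:psi}.

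\emph{The limiting fund.} Put $\xi_n=(F_T^n)^{-p}$. Midpoints of funds are funds, so the nonnegative variables
\[
 \frac{\xi_n+\xi_m}2-\Bigl(\frac{F^n_T+F^m_T}2\Bigr)^{-p}
\]
tend to zero in mean. This expression extends to a continuous function of $(\xi_n,\xi_m)\in[0,\infty)^2$ that is positive off the diagonal. Since $(\xi_n)$ is bounded in $L^1$, it is Cauchy in probability. Thus $F^n_T\to F^*>0$ in probability. The limit is finite, by Fatou's lemma under an equivalent pricing measure.

Fatou's lemma also gives $\E_\PP[(F^*)^{-p}]\le e^{-\Psi(p)}$. For a fund $F$ and $0<t<1$, bounded convergence gives $\E_\PP[((1-t)F^*+tF_T)^{-p}]\ge e^{-\Psi(p)}$. Letting $t\downarrow0$ shows that $\E_\PP[(F^*)^{-p}]=e^{-\Psi(p)}$. Monotone convergence of the difference quotients at $t=0$ then shows that $Z=e^{\Psi(p)}(F^*)^{-p-1}$ satisfies
\[
 \E_\PP[ZF_T]\le\E_\PP[ZF^*]=1.
\]
Let $\mu=Z\PP$, a measure of mass at most one, and put $U=(\kappa-\log Z)^+$. Chernoff's bound and~\eqref{eq:laplace} give, for $t>0$,
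\begin{equation}\label{eq:tail}
 \mu(U\ge t)\le e^{-I(t)},\qquad I(t)=\min\{t^2/(4\kappa),\,t/2\}.
\end{equation}

\emph{The cost.} We have $0\le1-X^n\le(2-F_T^n)^+$. Put $y=\log F^*$ and $\psi(y)=(2-e^y)^2-1+2y$. By bounded convergence, the left side of~\eqref{eq:goal} is at most
\[
 1+e^{s-\Psi(p)}\int_{\{F^*<2\}}F^*e^{s\psi(y)}\,d\mu.
\]
Now $\psi(0)=0$ and $\psi'(y)=2(e^y-1)^2$. So $\psi\le0$ on the negative axis, and its Taylor series starts at $y^3$ with nonnegative coefficients. Evaluating at $\log2$ gives $\psi(y)\le\min\{0.56y,\,0.81y^2,\,1.2y^3\}$ on $[0,\log2]$. On this range $y=(\Psi(p)-\log Z)/(p+1)\le U/(2s)$, and therefore
\[
 s\psi(y)\le\min\{0.9\,I(U),\ U^3/\kappa^2\}.
\]
Using $e^x-1\le xe^x$, we bound the integral by $1+2\kappa^{-2}\int U^3e^{0.9I(U)}d\mu$. Finally, $t\le2\sqrt{\kappa I(t)}+2I(t)$ gives $t^3\le C\kappa^{3/2}e^{0.05I(t)}$, and~\eqref{eq:tail} gives $\int e^{0.95I(U)}d\mu\le20$. This proves~\eqref{eq:goal}.\qed

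\section{The frontier and the least favorable model}\label{app:frontier}

Constants may now depend on $\eta$ as well as on $\Lambda$.

\begin{proof}[Proof of~\eqref{eq:front2}]
For the lower bound, take $s=\Psi(2\kappa)-\log(\kappa/\eta)=\kappa-O(\log\kappa)$. By~\eqref{eq:conseq} and~\eqref{eq:sharp}, $v(s)\le(\eta/\kappa)(1+O(\kappa^{-1/2}))$. Hence
\[
 \frac\eta{\alpha(\eta)}\ge\frac s{1+v(s)/\eta}\ge s-1-O(\kappa^{-1/2}).
\]

For the upper bound, apply Lemma~\ref{lem:repair} with $s=\kappa$. Put
\[
 \bar H=\Psi(2\kappa)-\kappa\chi+C\kappa^{-1/4},\qquad
 w=\frac\eta{\bar H-\log(\kappa/\eta)-1+\kappa^{-1/2}}.
\]
Then $H(\QQ')\le\bar H=\kappa+O(1)$, and $h(w)/w=\log(\kappa/\eta)+1+O(\kappa^{-1}\log\kappa)$. For large $\kappa$, \eqref{eq:mix} therefore gives $H(\QQ^w)\le\eta$. Its second inequality then yields
\[
 \frac\eta{\alpha(\eta)}\le(1+\chi)\frac\eta w=\bar H+\kappa\chi-\log\frac\kappa\eta-1+O(\kappa^{-1/2}).
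\]
Substitute the definition of $\bar H$ and use~\eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We have $A(\QQ)\ge\eta/\kappa$, so Lemma~\ref{lem:dual}(ii) supplies $\MM\in\M$ with $\E_\QQ[(d\MM/d\QQ)^2]\le\kappa/\eta$. Let $E=\{\log(d\MM/d\PP)>\kappa-\kappa^{3/4}\}$ and $q=\QQ(E)$. Markov's inequality gives the bound on $\PP(E)$. By~\eqref{eq:laplace} with $\lambda=\kappa^{-1/2}$, we have $\MM(E^c)\le\exp(\Lambda^2-\kappa^{1/4})\to0$.

Cauchy--Schwarz gives $\MM(E)^2\le q\kappa/\eta$, so $\liminf\kappa q\ge\eta$. On the other hand, \eqref{eq:chain} gives
\[
 \eta+h(q)\ge q(\kappa-\kappa^{3/4})+(1-q)H(\QQ_{E^c}).
\]
Thus $q=O(1/\kappa)$ and $h(q)\to0$. It follows that $\kappa q\to\eta$ and $H(\QQ_{E^c})\to0$. Finally,
\[
 \E_{\QQ_E}\Bigl[\Bigl(\frac{d\MM_E}{d\QQ_E}\Bigr)^2\Bigr]\le\frac{q\kappa}{\eta\,\MM(E)^2}\longrightarrow1.
\]
Hence $\|\QQ_E-\MM_E\|_{\rm TV}\to0$, and $\|\MM_E-\MM\|_{\rm TV}\to0$ because $\MM(E)\to1$.
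\end{proof}

\section{Constant drifts}\label{app:prior}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Draw $\theta$ from the law proportional to $e^{-T|\Pi\rho|^2/2}\nu$, and give $Y$ the drift $\rho-\Pi\rho$. This joint law has entropy $\bar\kappa$ relative to $\bar\PP$, and its observed marginal is a pricing measure. By data processing, $\kappa\le\bar\kappa$.

Conversely, let $\MM$ attain $\kappa$. Lift it to $\bar\MM$ as in Lemma~\ref{lem:shift}, and let $\nu'$ be the law of $\theta$ under $\bar\MM$. By the finite-entropy Girsanov theorem~\cite{leonard}, $W=\bar B+\int c\,dt$ under $\bar\MM$, where $\bar B$ is Brownian in the full filtration and
\[
 \KL(\nu'\Vert\nu)+\mathcal E\le\kappa,\qquad\mathcal E=\tfrac12\E_{\bar\MM}\|c\|^2.
\]
Comparing the two decompositions of $Y_T$ gives
\[
 T\rho=\int_0^Ta^\MM dt+B^\MM_T-\bar B_T-\int_0^Tc\,dt.
\]
The function $x\mapsto|\Pi x|$ is the distance to the polar cone of $K$. It is subadditive, vanishes on the first term, and is at most the length of the projection onto the span of $K$. Taking $L^2(\bar\MM)$ norms gives $(T\E_{\nu'}|\Pi\rho|^2/2)^{1/2}\le\sqrt{2n}+\sqrt{\mathcal E}$. The entropy inequality for $\nu'$ now yields
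\[
 \bar\kappa\le\KL(\nu'\Vert\nu)+\bigl(\sqrt{2n}+\sqrt{\mathcal E}\bigr)^2\le\bigl(\sqrt{2n}+\sqrt\kappa\bigr)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markowitz}]
Gaussian integration gives $\kappa=\frac d2\log T+O(1)$ and
\[
 G:=1-X_0=\Bigl(\frac{1+2T}{1+T}\Bigr)^{d/2}\exp\Bigl(-\frac{|Y_T|^2}{2(1+T)}\Bigr)\le2^{d/2},\qquad\E_\PP[G]=e^{-\kappa+O(1)}.
\]
Thus $\PP(G>1/\kappa)\le e^{-\kappa+o(\kappa)}$. As in the proof of Theorem~\ref{thm:worst}, \eqref{eq:chain} gives $\QQ(G>1/\kappa)\le(1+o(1))\eta/\kappa$, uniformly on the entropy ball. Hence $\E_\QQ[G]=O(1/\kappa)$ and $\E_\QQ[G^2]\le(1+o(1))2^d\eta/\kappa$ there.

For the reverse bound, let $E=\{|Y_T|^2\le T/\log T\}$. On $E$, $G\to2^{d/2}$ uniformly. Since $Y_T\sim\mathcal N(0,T(1+T)I_d)$ under $\PP$, we have $-\log\PP(E)\sim\kappa$. The measure $w\PP_E+(1-w)\PP$ with $w=\eta/(-\log\PP(E))$ lies in the ball, and under it the second moment of $G$ is at least $(1-o(1))2^d\eta/\kappa$. The worst squared Sharpe ratio of $X_0$ is therefore asymptotic to $2^{-d}\kappa/\eta$. By~\eqref{eq:front2}, $S(\eta)^2\sim\kappa/\eta$.
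\end{proof}

\end{document}
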